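# The Worst-Case Cost of Vertex Ranking in Parallel Maximal Clique Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how vertex ranking affects the worst-case cost of pivot-based Maximal Clique Enumeration (MCE) on sparse graphs. With a degeneracy ordering, $O(n3^{d/3})$ recursive calls suffice on a graph with $n$ vertices and degeneracy $d$. The parallel algorithms of Das, Sanei-Mehri and Tirthapura instead use either no ranking or a ranking by a per-vertex score. For $n$ large in terms of $d$, and with branches listed in order of vertex identifier, we show the following. (1) The worst case over graphs and identifiers is $n2^{d-\Theta(\log d)}$ calls with no ranking or with core numbers, and $n2^{d-\Theta(\log^2 d)}$ with degrees or triangle counts. (2) With uniformly random identifiers it is still $n2^{d-o(d)}$, which answers a question of Eppstein, Löffler and Strash in the negative. (3) Recomputing the degree ranking inside the recursion gives $O(d^2n3^{d/3})$ calls on every graph, with the same bound on parallel depth.

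## I. Introduction

We consider the task of listing the maximal cliques of a graph, that is, the complete subgraphs contained in no larger complete subgraph. The standard method is Bron–Kerbosch backtracking [2] with the pivot rule analyzed by Tomita, Tanaka and Takahashi [3]. Its cost is $O(3^{n/3})$, which is optimal as a function of $n$ but says little about a sparse network with millions of vertices.

For such networks the usual parameter is the degeneracy $d$. Listing all cliques, maximal or not, takes $O(n2^d)$ recursive calls. Eppstein, Löffler and Strash [4] reduced this to the optimal $O(n3^{d/3})$ by creating one subproblem per vertex, along a degeneracy ordering, and pivoting inside each subproblem.

A degeneracy ordering is normally computed one vertex at a time, which is inconvenient on a parallel machine. Das, Sanei-Mehri and Tirthapura [1] give two shared-memory algorithms that do without it. `ParTTT` parallelizes the pivoting algorithm directly. `ParMCE` first ranks the vertices by degree, triangle count or core number. In their experiments the three rankings give similar enumeration times, and degree is best overall.

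This raises the question of what each ranking guarantees. Does it inherit the base $3^{1/3}$, and is any ranking provably better than another? The question arises even for core numbers, since sorting by core number and then by identifier need not give a degeneracy ordering.

### A. Our Contributions

Our lower bounds assume that each pivoting call lists its branches by increasing vertex identifier. They hold however ties between pivots are broken. Our upper bounds allow any order of these branches.

**Tight Bounds for Each Ranking:** Let $n\ge 2^{c\log^2 d}$ for a suitable constant $c$. The largest number of calls, over all $d$-degenerate graphs and all assignments of identifiers, is as follows.

| Algorithm | Calls | Proved in |
|---|---|---|
| `ParTTT` | $n2^{d-\Theta(\log d)}$ | Theorems 2 and 4 |
| `ParMCE` by core number | $n2^{d-\Theta(\log d)}$ | Theorems 2 and 4 |
| `ParMCE` by number of maximal cliques at a vertex | $n2^{d-\Theta(\log d)}$ | Theorems 2 and 4 |
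| `ParMCE` by degree or triangle count | $n2^{d-\Theta(\log^2 d)}$ | Theorem 1, Corollary 1 |

Thus, in the worst case, pivoting alone saves only a factor polynomial in $d$ over listing all cliques. Degree ranking saves a quasi-polynomial factor. It does better than the exact clique count, which the scores of [1] are intended to approximate.

**Random Orders:** Eppstein et al. [4, Section 6] asked whether a random vertex order gives results similar to a degeneracy ordering. It does not. If one uniformly random order is used throughout, some graphs force $n2^{d-o(d)}$ calls with high probability (Theorem 3).

**Repeated Degree Ranking:** We give an algorithm `ParRerank` that sorts by degree again in each subproblem, until the subproblems stop shrinking quickly. It makes $O(d^2n3^{d/3})$ calls and has depth $O(M\log n)$, where $M$ is the maximum clique size (Theorem 6).

All results are asymptotic worst-case statements, and we report no experiments.

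**Roadmap.** Section II reviews earlier work and Section III fixes notation. Sections IV and V prove the lower and upper bounds. Section VI presents `ParRerank`, and Section VII concludes.

## II. Related Work

**Sequential MCE:** A $d$-degenerate graph can have $(n-d)3^{d/3}$ maximal cliques [4] and has at most $(n-d+1)2^d$ cliques [10]. To our knowledge, the number of calls made by pivoting without a degeneracy ordering was known only to lie between these two quantities.

Conte and Tomita [6] showed that pivoting can have exponential delay. The closest work to ours is by Kobayashi and Kurita [5], who showed that it is not output-polynomial. Their graph consists of a clique, a set of intended pivots, and an independent set whose vertices each miss one clique vertex. All our constructions use this three-part device. Their bound is $2^k$ calls at degeneracy $3k-1$, so it stays below $3^{d/3}$, although it holds for every branch order. We reach base 2 by arranging the device in stages, so that the intended pivots add almost nothing to the degeneracy.

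**Parallel MCE:** The rankings in [1] build on the load-balancing method of Svendsen et al. [9]. Goodrich and Pszona [8] applied approximate degeneracy orderings to MCE in external memory. With such an ordering, Besta et al. [7] obtained work $O(dm3^{(2+\varepsilon)d/3})$ and depth $O(\log^2n+d\log n)$ on graphs with $m$ edges. Corollary 2 lowers the exponential factor to $3^{d/3}$, at the price of a larger polynomial in $d$.

## III. Preliminaries

Graphs are simple, logarithms are binary, and $d$ is larger than a suitable absolute constant. We write $\Gamma(v)$ for the neighborhood of $v$ and $\Gamma(K)$ for the common neighborhood of a set $K$, with $\Gamma(\emptyset)=V$. A vertex counts as its own non-neighbor.

A graph is *$d$-degenerate* if it has a vertex ordering in which each vertex has at most $d$ later neighbors. We fix such an ordering for the analysis. Let $\Gamma^+(v)$ be the set of later neighbors of $v$, and let $\Gamma^+[v]=\Gamma^+(v)\cup\{v\}$. Every clique lies in some $\Gamma^+[v]$. There are at most $dn$ edges and at most $n2^d$ nonempty cliques.

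**Algorithm `ParTTT`:** A call has three arguments: a clique $K$, a set $\mathsf{cand}$ of candidates, and a set $\mathsf{fini}$ of excluded vertices. The root call is $(\emptyset,V,\emptyset)$. If both sets are empty, the call outputs $K$. Otherwise it selects a *pivot* $u\in\mathsf{cand}\cup\mathsf{fini}$ with the most neighbors in $\mathsf{cand}$, and lists $\mathsf{ext}=\mathsf{cand}\setminus\Gamma(u)$ as $q_1,q_2,\dots$. With $E_i=\{q_1,\dots,q_{i-1}\}$, its $i$th child is

$$\big(K\cup\{q_i\},\ (\mathsf{cand}\setminus E_i)\cap\Gamma(q_i),\ (\mathsf{fini}\cup E_i)\cap\Gamma(q_i)\big).\tag{1}$$

The children run in parallel. The tree of calls is the same as in the sequential algorithm [3], so our bounds apply to it too. The calls *generated* by a call are that call and its descendants.

**Algorithm `ParMCE`:** The root uses no pivot. It applies (1) to all of $V$, listed by increasing rank $(\mathrm{score}(v),\mathrm{id}(v))$, and each child runs `ParTTT`. The scores in [1] give the *degree*, *triangle* and *core* rankings. We also consider the *identifier* ranking, with constant score, and the *clique* ranking, whose score is the number of maximal cliques containing $v$.

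**Lemma 1.** *Both algorithms have the following properties.*

*(a) In every call, $\mathsf{cand}\cup\mathsf{fini}=\Gamma(K)$.*

*(b) Distinct calls have distinct cliques $K$, and the sum of $|\mathsf{cand}|$ over all calls is at most $n2^d$.*

*(c) In a call with a pivot, every vertex of $\Gamma(K)$ has at least $|\mathsf{ext}|$ non-neighbors in $\mathsf{cand}$. Hence each child has at most $|\mathsf{cand}|-|\mathsf{ext}|$ candidates.*

*(d) A `ParTTT` call with $s$ candidates generates $O(3^{s/3})$ calls.*

*Proof.* Part (a) follows from (1), and (c) from the pivot rule. For (b), fix a set $Q$ and consider the property $K\subseteq Q\subseteq K\cup\mathsf{cand}$. It passes from a call to its parent. Among the children of a call, only the one for the first vertex of $\mathsf{ext}\cap Q$ can have it. So at most one call per level has it. Hence $K$ determines the call, and the clique $K\cup\{z\}$ determines both the call and its candidate $z$. Part (d) follows from (c), since $T(s)\le1+\max_\kappa\kappa T(s-\kappa)$ implies $T(s)=O(3^{s/3})$ [3], [4, Lemma 5]. ∎

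**Lemma 2.** *If a graph has at most $D$ vertices and its complement has a maximal matching of size $\mu$, then it has at most $(3/4)^\mu2^D$ cliques and at most $3^\mu$ maximal cliques.*

*Proof.* A clique meets each matched pair in one of three ways. The unmatched vertices are pairwise adjacent, so a maximal clique is determined by its matched vertices. ∎

We write $e(Y)$ for the number of edges inside $Y$, and $e(Y,W)$ for the number between disjoint sets $Y$ and $W$.

**Lemma 3.** *If $W$ is a clique in a $d$-degenerate graph and $Y$ is disjoint from $W$, then $e(Y)+e(Y,W)\le d|Y|$.*

*Proof.* This is clear if $|W\cup Y|\le d$. Otherwise $W\cup Y$ spans at most $d|W\cup Y|-\binom{d+1}2$ edges. Subtract the edges inside $W$, and note that for $w=|W|$,

$$dw-\tbinom{d+1}2-\tbinom w2=-\tfrac12(d-w)(d-w+1)\le0.\qquad∎$$

## IV. Lower Bounds

We use two operations. To *attach* a graph to a vertex $v$ is to add a new copy of it and join all its vertices to $v$. To *replicate* a graph is to take as many disjoint copies as fit in $n$ vertices and add isolated vertices.

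In every component except that of the root pivot, `ParTTT` branches on all vertices at the root. There it behaves like `ParMCE` with the identifier ranking. After replication, a lower bound for that ranking therefore applies to `ParTTT`, with the loss of one copy.

### A. A Graph with Stages

Fix integers $0=a_0<a_1<\dots<a_k=p$, and let $b_i=a_i-a_{i-1}$. The graph $H$ has $k$ stages. Stage $i$ contains:

- the *main* vertices $x_j$ with $a_{i-1}<j\le a_i$;
- the *decoys* $u_j$ with $a_{i-1}\le j<a_i$;
- *ballast* classes $Z_{i,1},\dots,Z_{i,p}$, each of size $w_i=(4p)^{k-i+1}$.

The main vertices form a clique. Decoy $u_j$ is adjacent to $x_1,\dots,x_j$. Each vertex of $Z_{i,h}$ is adjacent to the $x_j$ with $j<a_i$ and $j\ne h$, and to the decoys $u_j$ of stage $i$ with $j\ne h$. There are no other edges. The vertices $x_1,\dots,x_p$ receive the smallest identifiers in $H$, in this order.

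Stage $i$ has at most $\frac12(4p)^{k-i+2}$ vertices, so $H$ has at most $(4p)^{k+1}$. List the ballast first, then the decoys, and then $x_p,\dots,x_1$. This *elimination order* has the following property.

> $(*)$ A vertex of stage $i$ has at most $a_i+b_i-1$ later neighbors, and all of them lie in stages $1,\dots,i$.

**Lemma 4.** *Suppose the candidates of a `ParTTT` call induce $H$, and no vertex of $\mathsf{fini}$ has a neighbor among them. Then the call generates at least $2^p$ calls.*

*Proof.* Let $S\subseteq\{1,\dots,p\}$ and $j=\max S$, with $\max\emptyset=0$. We show by induction on $|S|$ that some call has added exactly $\{x_h:h\in S\}$ to $K$ and satisfies

$$\mathsf{fini}\cap V(H)=\{x_h:h<j,\ h\notin S\}.$$

This holds for $S=\emptyset$. Take such a call with $j<p$, and let $i$ be the stage of $u_j$. The vertices of $H$ in $\Gamma(K)$ are the $x_h$ with $h\notin S$, the $u_h$ with $h\ge j$, and the classes $Z_{i',h}$ with $i'\ge i$ and $h\notin S$.

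Let $B=\bigcup_{h\notin S}Z_{i,h}$, a nonempty subset of $\mathsf{cand}$. Since $j\in S$ or $j=0$, the decoy $u_j$ is adjacent to all of $B$. Every other vertex of $\Gamma(K)$ misses a whole class of $B$: the vertices $x_h$ and $u_h$ miss $Z_{i,h}$, and the rest have no neighbor in $B$. Moreover,

$$|\mathsf{cand}\setminus B|\le2p+p\sum_{i'>i}w_{i'}<w_i.$$

So $u_j$ is the only possible pivot, and $\mathsf{ext}$ begins with $x_{j+1},\dots,x_p$. The child for $x_h$ is the required call for $S\cup\{h\}$. ∎

**Theorem 1.** *(a) For $1\le k\le\lceil\log d\rceil$, there is a $(d-1)$-degenerate graph with at most $(4d)^{k+1}$ vertices on which, for suitable identifiers, `ParTTT` makes at least $2^{d-\lceil d/2^k\rceil}$ calls.*

*(b) There is a constant $c$ such that, for $n\ge2^{c\log^2d}$, some $d$-degenerate $n$-vertex graph with suitable identifiers forces `ParMCE` to make $n2^{d-O(\log^2d)}$ calls under the degree and triangle rankings.*

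*Proof.* For (a), take $a_i=d-\lceil d/2^i\rceil$. Then $1\le b_i\le d-a_i$, so $(*)$ and Lemma 4 apply.

For (b), take $k=\lceil\log d\rceil$, so that $p=d-1$. Add a vertex $v$ adjacent to all of $H$, giving $N=2^{O(\log^2d)}$ vertices. Attach $jN^2$ copies of $K_2$ to the $j$th vertex of $H$, for each $j\ge1$. The result is $d$-degenerate and has $O(N^4)$ vertices. Both rankings place $v$ below all of $H$, so its subproblem generates at least $2^{d-1}$ calls. Now replicate. ∎

Already for $k=2$, a graph with $O(d^3)$ vertices forces $\Omega(1.68^d)$ calls, whereas $3^{1/3}<1.45$.

### B. Sharing the Ballast

The loss of $2^{O(\log^2d)}$ in Theorem 1 comes from the size of the early stages. We reduce it by letting many copies of $H$ share those stages.

**Theorem 2.** *There is a constant $c$ such that the following holds for $n\ge2^{c\log^2d}$. For `ParTTT`, and for `ParMCE` with the identifier, core or clique ranking, some $d$-degenerate $n$-vertex graph with suitable identifiers forces $\Omega(n2^d/d^{10})$ calls.*

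*Proof.* Let $\ell=\lceil\log(32d^2)\rceil$ and $p=d-2\ell$. Read from the last stage backwards, the lengths $b_i$ are $\ell,\ell,2\ell,2\ell,4\ell,4\ell,\dots$, with stage 1 shortened so that they sum to $p$. Let $\gamma_i=\lfloor(k-i)/2\rfloor$ and $\gamma=\gamma_1$. Then

$$b_i\le\ell2^{\gamma_i},\qquad a_i\le p-2\ell(2^{\gamma_i}-1)=d-2\ell2^{\gamma_i}.\tag{2}$$

*Construction.* Let $I=\{0,\dots,2^\gamma-1\}$. Take a complete $\ell$-partite graph with parts $S_t=\{s_{t,y}:y\in I\}$ for $1\le t\le\ell$. Its vertices are the *selectors*, and by (2) there are at most $d/2$ of them.

A *box of level $g$* is a product $\beta_1\times\dots\times\beta_\ell\subseteq I^\ell$ of dyadic intervals of length $2^g$. For each vertex $v$ in stage $i$ of $H$ and each box $\beta$ of level $\gamma_i$, create a copy $(v,\beta)$. Join $(v,\beta)$ to $(v',\beta')$ if $vv'$ is an edge of $H$ and the boxes meet. Join $(v,\beta)$ to $s_{t,y}$ if $y\in\beta_t$. Since $2^\ell\ge2(4d)^2$, the number of vertices so far is

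$$N_0\le d+\sum_i(4d)^{2\gamma_i+3}\,2^{\ell(\gamma-\gamma_i)}=O(d^32^{\ell\gamma}).$$

For $2\le t\le\ell$, add a star with center $g_t$ and a set $D_t$ of $2^{\ell-t}(N_0+\ell)$ leaves. Join the whole star to $S_1\cup\dots\cup S_{t-1}$. The resulting graph $G_0$ has $N=O(d^52^{\ell\gamma})=2^{O(\log^2d)}$ vertices. Assign identifiers first to $S_1,\dots,S_\ell$, then to the copies of $x_1,\dots,x_p$, and then to the rest.

*Degeneracy.* Remove the leaves, then the centers, then the copies in the elimination order of $H$, and finally the selectors. A box meets exactly one box of each level at least its own. So by $(*)$ and (2), a copy from stage $i$ has at most $a_i+b_i+\ell2^{\gamma_i}\le d$ later neighbors. Every other vertex has at most $d/2+1$.

*Calls under the identifier ranking.* We claim that, for $1\le t\le\ell$, every choice of one vertex from each of $S_1,\dots,S_t$ is the clique $K$ of a call with $\mathsf{cand}=\Gamma(K)$. This is clear for $t=1$.

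Take such a call for $t-1$. The set $\Gamma(K)$ avoids $S_1,\dots,S_{t-1}$ and the stars of index below $t$. So $g_t$ is its only vertex with a neighbor in $D_t$. Also

$$|\Gamma(K)\setminus D_t|\le N_0+\ell-1+\sum_{t'>t}|D_{t'}|<|D_t|.$$

Hence $g_t$ is the pivot and $\mathsf{ext}$ begins with $S_t$. As $S_t$ is independent, the corresponding children satisfy the claim.

For $t=\ell$, the clique $K$ specifies a point of $I^\ell$. Its candidates are the copies whose boxes contain that point, and they induce $H$. Lemma 4 gives at least $2^{\ell\gamma}2^{d-2\ell}=\Omega(N2^d/d^9)$ calls.

*Other rankings.* We attach graphs so that rank agrees with identifier on $G_0$, and each attached vertex ranks below the vertex it is attached to. In the subproblem of a vertex of $S_1$, its attached vertices then lie in $\mathsf{fini}$ and have no neighbor in $\mathsf{cand}$. The argument above is unaffected.

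For the core ranking, attach $K_d$ to every vertex and give the new vertices the smallest identifiers. All core numbers become $d$.

For the clique ranking, we first bound the number of maximal cliques of $G_0$. A clique contains at most $\ell$ selectors and $O(1)$ other vertices that are not copies of main vertices. Its remaining vertices lie in the clique formed by one copy of some $x_j$ and its neighbors among the copies of $x_1,\dots,x_{j-1}$. These choices determine a maximal clique. So the number of maximal cliques is less than an even integer $\Lambda=(d+1)^\ell N^{O(1)}=2^{O(\log^2d)}$.

For each term $2^e$ in the binary expansion of $j\Lambda$, attach to the $j$th vertex a complete $e$-partite graph with parts of size two. The score of the $j$th vertex now lies in $[j\Lambda,(j+1)\Lambda)$, and the new vertices have score $2^{e-1}$. Each vertex receives $O(\log^4d)$ new vertices, each of degree $O(\log^2d)$.

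In both cases the graph stays $d$-degenerate and grows by a factor $O(d)$. Replication completes the proof. ∎

### C. Random Identifiers

Lemma 4 needs the main vertices to appear in a prescribed order. To remove this requirement, we split them into small groups and provide decoys for many subsets of each group. Groups of size two correspond to the decoys of [5].

**Theorem 3.** *There is a constant $c$ such that, for $n\ge2^{c\sqrt d}$, some $d$-degenerate $n$-vertex graph has the following property. With probability $1-e^{-\Omega(d)}$ over uniformly random identifiers, `ParTTT` and `ParMCE` with the identifier, core, degree or triangle ranking each make at least $n2^{d-O(d\log\log d/\log d)}$ calls.*

*Proof.* Let $t=\lfloor\frac18\log d\rfloor$, $g=\lfloor\sqrt d\rfloor$ and $k=\lfloor(d-d^{3/4}-2)/(2tg+1)\rfloor$.

*Construction.* Take a clique $X$ divided into $k$ stages. Stage $i$ consists of $g$ groups of $2t$ vertices and one *exit* vertex $e_i$. Add the following vertices to stage $i$.

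- For each $(t+1)$-subset $T$ of one of its groups, an *ordinary decoy* $u_T$ adjacent to $X\setminus T$.
- An *exit decoy* adjacent to $X\setminus\{e_i\}$.
- For each $x\in X$, a ballast class $Z_{i,x}$ adjacent to $X\setminus\{x,e_i\}$.

Join all ballast of stage $i$ to all decoys of stage $i$, except that $Z_{i,e_i}$ is not joined to the exit decoy. With $w_i=d^{10(k-i+1)}$, the class $Z_{i,e_i}$ has size $w_i$ and the other classes of stage $i$ have size $d^4w_i$. Add a vertex $v$ adjacent to everything. The graph now has $N=d^{O(k)}=2^{O(\sqrt d)}$ vertices.

A ballast vertex has degree at most $|X|+g4^t+2\le d$. Removing the ballast and then the decoys shows that the graph is $d$-degenerate. Attach one $K_d$ to $v$, and $N^2$ copies of $K_d$ to each of the other $N-1$ vertices. All core numbers become $d$, and $v$ has smaller degree and triangle count than those $N-1$ vertices.

*A good event.* Call a vertex *late* if its identifier exceeds all those in $X$. The identifiers are *good* if $v$ precedes $X$ and at least a $1/(2d)$ fraction of every ballast class is late.

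Generate the order by independent uniform labels in $[0,1]$. With probability at least $1/(4d)$, all labels in $X\cup\{v\}$ are below $1-1/d$ and that of $v$ is the least. Independently, by Chernoff's bound, with probability at least $1/2$ every class has at least a $1/(2d)$ fraction of its labels above $1-1/d$. So the identifiers are good with probability at least $1/(8d)$. Assume that they are.

*The pivots.* Say that a call is *in stage $i$* if:

- $\{v,e_1,\dots,e_{i-1}\}\subseteq K\subseteq X\cup\{v\}$;
- each group of stage $i$ has at most $t$ vertices in $K$ and at most $t$ in $\mathsf{fini}$;
- $\mathsf{cand}$ contains $e_i$, the vertices of $X$ in later stages, and all late ballast in $\Gamma(K)$.

Under each of the four rankings, the subproblem of $v$ is in stage 1 and has $X\subseteq\mathsf{cand}$.

In a call in stage $i$, let $B$ be the stage-$i$ ballast in $\mathsf{cand}$. The exit vertices have removed all earlier ballast, so $|\mathsf{cand}\setminus B|\le w_i/d^4$. The number of non-neighbors in $B$ is

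- zero for an ordinary decoy of stage $i$;
- between $w_i/(2d)$ and $w_i$ for the exit decoy of stage $i$;
- at least $d^3w_i/2$ for any other vertex of $\Gamma(K)$.

Indeed, a vertex $x\in X\setminus(K\cup\{e_i\})$ misses the late part of $Z_{i,x}$, which lies in $B$. Such an $x$ exists, and the remaining vertices miss all of $B$.

Hence the pivot is an ordinary decoy of stage $i$ whenever $\Gamma(K)$ contains one. This happens exactly when some group of stage $i$ has fewer than $t$ vertices in $K$. Otherwise the pivot is the exit decoy, and the child for $e_i$ begins the next stage.

*Counting.* If a group has $h$ vertices in $K$ and $f$ in $\mathsf{fini}$, give it weight $\binom{2t-h-f}{t-h}$. The weight of a call is the product over the groups of its stage. If the pivot is $u_T$, then $\mathsf{ext}\cap X=T\cap\mathsf{cand}$ has at least $t+1-f$ vertices, where $(h,f)$ refers to the group containing $T$. The first $t+1-f$ of them give children in stage $i$ with parameters $(h+1,f+j)$, for $0\le j\le t-f$. Their weights sum to that of the parent, because

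$$\sum_{j=0}^{t-f}\binom{2t-h-1-f-j}{t-h-1}=\binom{2t-h-f}{t-h}.$$

A stage starts at weight $\binom{2t}t^g$ and ends in calls of weight one. The number of calls is therefore at least

$$\binom{2t}t^{gk}\ge\Big(\frac{4^t}{2t+1}\Big)^{gk}=2^{d-O(d\log\log d/\log d)}.$$

Finally, replicate. For large $c$ there are at least $d^2$ copies, and they are good independently. With probability $1-e^{-\Omega(d)}$, at least a $1/(16d)$ fraction of them are good. ∎

## V. Upper Bounds

### A. The Saving from Pivoting

**Theorem 4.** *On a $d$-degenerate graph, `ParTTT` and `ParMCE` with any ranking make $O(n2^d\log d/d)$ calls.*

*Proof.* It suffices to bound the sum of $|\mathsf{ext}|$ over calls with $K\ne\emptyset$. For such a call, let $v$ be the first vertex of $K$ in the degeneracy ordering, and let $F=\Gamma^+(v)\cap\Gamma(K)$.

First consider calls with $|F|<d/8$. Fix $v$ and apply Lemma 2 to the graph induced by $\Gamma^+(v)$. If $\mu\ge d/4$, it has at most $(3/4)^{d/4}2^d$ cliques. Otherwise $K\setminus\{v\}$ arises from one of at most $3^{d/4}$ maximal cliques by deleting fewer than $d/8$ vertices, which can be done in at most $2^{0.544d}$ ways. In either case there are at most $2^{0.95d}$ such calls, each with at most $\deg v$ children. Their total contribution is at most $2dn2^{0.95d}$.

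For the other calls, Lemma 1(c) gives

$$|\mathsf{ext}|\le\frac8d\sum_{x\in F}|\mathsf{cand}\setminus\Gamma(x)|\le\frac8d\sum_{z\in\mathsf{cand}}|\Gamma^+(v)\setminus\Gamma(z)|.$$

Consider the terms of the last sum, over all these calls. By Lemma 1(b), those of size at most $2\log d$ total at most $2n2^d\log d$.

A larger term has $|\Gamma^+(v)\cap\Gamma(z)|\le d-2\log d$, and this set contains $K\setminus\{v\}$. So each of the at most $2dn$ adjacent pairs $(v,z)$ gives such a term in at most $2^d/d^2$ calls. Each term is at most $d$, so these terms total at most $2n2^d$. ∎

### B. Small Subproblems

The next theorem shows that the growth of the ballast in Theorem 1 is unavoidable. We do not optimize constants.

**Theorem 5.** *There is a constant $C$ with the following property. Let $k$ be an integer with $1\le k\le(\log d)/(2C)$. In a $d$-degenerate graph, a `ParTTT` call with $|\mathsf{cand}\cup\mathsf{fini}|\le d^k$ generates fewer than $2^{(1-2^{-Ck})d}$ calls.*

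*Proof.* Set $\tau=2^{13}$, $C=\tau+27$, $a=\lceil2^{-Ck}d\rceil$ and $A=2^{\tau+4}a$. Then $a\ge\sqrt d\ge k\log d$. Restrict the graph to $\mathsf{cand}\cup\mathsf{fini}$ and take $K=\emptyset$ initially. There are now at most $2^a$ vertices. Fix an execution, and suppose that it has at least $2^{d-a}$ calls. We will find a path along which the candidate sets are too large.

*Step 1: one clique contains many calls.* Some $\Gamma^+[y]$ contains the cliques of at least $2^{d-2a}$ calls. Lemma 2 gives $(4/3)^\mu\le2^{2a+1}$ for the graph it induces. That graph therefore has at most $3^\mu\le(4/3)^{4\mu}\le2^{8a+4}$ maximal cliques.

Hence some clique $W$, which we may take inside the initial $\mathsf{cand}$, contains the cliques of at least $2^{d-10a-4}$ calls. Its size $w$ satisfies $d-A\le w\le d+1$. A uniformly random subset $Q\subseteq W$ is the clique of a call with probability at least $2^{-11a}$.

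*Step 2: a typical path.* Generate $Q$ by flipping a fair coin for each vertex of $W$, with heads meaning membership. Start at the root. At each call, flip the coins of $\mathsf{ext}\cap W$ in branch order, and at the first head step to the corresponding child. If there is no head, stop and flip the remaining coins in a fixed order. Flipped vertices leave $\mathsf{cand}$, so no coin is flipped twice. If $Q$ is the clique of a call, the proof of Lemma 1(b) shows that the walk ends at that call. In that case every head is a step.

Call a step *short* if it leaves a call with $|\mathsf{ext}\cap W|\le\tau$, and *long* otherwise. Consider three events.

1. Some vertex has at least $A$ non-neighbors in $W$, and the first $A$ of them to be flipped are all tails. The probability is at most $2^{a-A}$.
2. Some interval of at least $A$ consecutive flips has less than one quarter heads. By Hoeffding's inequality, the probability is at most $(d+1)^2e^{-A/8}$.
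3. There are at least $A$ short steps. A call with $|\mathsf{ext}\cap W|\le\tau$ stops the walk with probability at least $2^{-\tau}$. So the probability is at most $(1-2^{-\tau})^A\le e^{-16a}$.

These probabilities sum to less than $2^{-11a}$. Fix a set $Q$ that is the clique of a call and avoids all three events.

*Step 3: estimates along the path.* For an integer $r$ with $8A\le r\le w$, let $R_r$ be the call whose clique $K_r$ consists of the heads among the first $w-r$ flips. Let $Z_r$ be the set of its candidates outside $W$.

(i) *Every vertex of $\Gamma(K_r)$ has at least $d-2r$ neighbors in $W$.* Its non-neighbors among the first $w-r$ flipped vertices are all tails, so there are fewer than $A$ of them. It thus has at least $w-r-A\ge d-2r$ neighbors in $W$.

(ii) *$R_r$ has at most $2r$ candidates in $W$.* They lie among the last $r$ flipped vertices and a preceding run of fewer than $A$ tails.

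(iii) *$|Z_r|\ge512r$.* At least $r/4-A\ge r/8$ long steps follow $R_r$. By Lemma 1(c), each removes more than $\tau$ candidates. So $|Z_r|\ge\tau r/8-2r$.

*Step 4: growth.* Suppose $64r\le w$. There are at least $63r/4-A\ge8r$ long steps between $R_{64r}$ and $R_r$. Let $U$ be the set of pivots of $8r$ of them.

A pivot is a non-neighbor of the vertex added in its step, so it leaves $\Gamma(K)$. These pivots are therefore distinct and lie outside $Z_r$. They also lie outside $W$, since a pivot in the clique $W$ gives $|\mathsf{ext}\cap W|\le1$. All of them belong to $\Gamma(K_{64r})$. Apply Lemma 3 to $U\cup Z_r$, and use (i) and (iii):

$$e(U,Z_r)\le2r|Z_r|+128r|U|\le\tfrac12|U||Z_r|.$$

So there are at least $4r|Z_r|$ non-adjacent pairs $(u,z)\in U\times Z_r$. For each such pair, $z$ belongs to $\mathsf{ext}$ in the call with pivot $u$. By Lemma 1(c), $R_{64r}$ has at least $4r|Z_r|$ candidates. With (ii), this gives

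$$|Z_{64r}|\ge4r|Z_r|-128r\ge r|Z_r|\ge\sqrt d\,|Z_r|.$$

Finally, $8A\cdot64^{3k}\le2^{\tau+8+18k-Ck}d\le d/2\le w$. We may therefore apply the last inequality $3k$ times, starting from $r=8A$. This gives at least $d^{3k/2}$ vertices, a contradiction. ∎

Together with Theorem 1(a), this shows that the worst case for `ParTTT` on $d$-degenerate graphs with at most $d^k$ vertices is $2^{(1-2^{-\Theta(k)})d}$ calls, for $3\le k\le(\log d)/(2C)$.

**Corollary 1.** *On a $d$-degenerate graph, `ParMCE` with the degree or triangle ranking makes at most $n2^{d-\Omega(\log^2d)}$ calls.*

*Proof.* Let $k=\lfloor(\log d)/(2C)\rfloor$, and call a vertex *heavy* if its score exceeds $d^k$. For both rankings the scores sum to at most $2d^2n$, so there are at most $2d^{2-k}n$ heavy vertices. The subproblem of a heavy vertex visits only cliques of heavy vertices. These subproblems make at most $2d^{2-k}n2^d$ calls in total.

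If $v$ is not heavy, a call with $K=\{v,q\}$ has $|\Gamma(K)|\le\mathrm{score}(v)\le d^k$. By Theorem 5 it generates at most $2^{d-\sqrt d}$ calls. There are at most $dn$ calls with $|K|=2$, and at most $n+1$ with smaller $K$. ∎

## VI. Algorithm `ParRerank`

In Theorem 1(b), the degree ranking is misled by vertices outside the subproblem. Degrees within $\mathsf{cand}$ do not count those vertices, and pivot selection already computes them. `ParRerank` uses these degrees to rank the candidates again. It switches to pivoting when a branch removes only a few candidates, and it does not need to know $d$.

**Algorithm 1:** `ParRerank`$(K,\mathsf{cand},\mathsf{fini})$

1. If $\mathsf{cand}=\emptyset$, output $K$ provided $\mathsf{fini}=\emptyset$, and return.
2. Sort $\mathsf{cand}$ by increasing $|\mathsf{cand}\cap\Gamma(q)|$ as $q_1,\dots,q_s$.
3. For each $i$ in parallel, form the arguments (1). If the new candidate set has at least $s-12$ vertices, call `ParTTT` on them. Otherwise call `ParRerank`.

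**Theorem 6.** *On a $d$-degenerate graph, `ParRerank`$(\emptyset,V,\emptyset)$ lists each maximal clique once, makes $O(d^2n3^{d/3})$ calls, and has depth $O(M\log n)$ on a CRCW PRAM. The bound on calls holds for any initial call with $n\ge1$ candidates.*

*Proof.* Each maximal clique to be listed by a call is passed to exactly one child, namely that of its first vertex in $\mathsf{cand}$. Counting, sorting and forming (1) take depth $O(\log n)$, as does one level of `ParTTT` [1]. Each level enlarges $K$, which gives the depth bound.

To count calls, we work in the graph induced by the initial candidates. The argument does not involve $\mathsf{fini}$. Let $\alpha=3^{1/3}$ and $\beta=5/4$.

*Shrinking.* Suppose the $i$th child of a `ParRerank` call with $s$ candidates has $s'$ candidates. Then $s'\le s-i$, and each of $q_i,\dots,q_s$ has at least $s'$ neighbors in $\mathsf{cand}$. Summing degrees gives $(s')^2\le2ds$. Also, $q_i,\dots,q_s$ induce a graph of minimum degree at least $s'-i+1$, so $s'-i+1\le d$. Hence

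$$s'\le\sqrt{2ds},\qquad s'-d\le(s-d)/2.\tag{3}$$

*Charging the pivoting calls.* For a `ParRerank` call $R$, let $\delta(R)$ be the degeneracy of the graph induced by its candidates, or zero if there are none. If its $i$th child runs `ParTTT`, then $i\le12$ and $\delta(R)\ge s'-i+1\ge s-23$. By Lemma 1(d), the total number of calls is $O(\sum_R\alpha^{\delta(R)})$, where $R$ ranges over `ParRerank` calls.

Say that $R$ is a *$y$-call* if $K\subseteq\Gamma^+[y]$ and $y\in K\cup\mathsf{cand}$, and put $\rho_y(R)=|\mathsf{cand}\cap\Gamma^+[y]|$. Every $R$ is a $y$-call with $\rho_y(R)\ge\delta(R)$ for some $y$. To see this, take a subgraph of minimum degree $\delta(R)$ on the candidates. Let $y$ be the first vertex, in the degeneracy ordering, of that subgraph together with $K$.

*Summing over $y$-calls.* Fix $y$. The parent of a $y$-call is a $y$-call. Among the children of $R$ that are $y$-calls, the $i$th has $\rho_y\le\rho_y(R)-i$. Since $\sum_{i\ge1}\beta^{-i}=4$, the $y$-calls at level $j$ satisfy

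$$\sum\beta^{\rho_y(R)}\le4^j\beta^{d+1}.$$

At level 1, the chosen vertex has degree at most $\deg y$, so a $y$-call has at most $\deg y$ candidates. Let $L=2+\lceil\log\sqrt{2d(\deg y+1)}\,\rceil$. By (3), a $y$-call has at most $\sqrt{2d\deg y}$ candidates at level 2, and at most $d+1$ at level $L$. Each further level removes more than 12.

With $j'=\max(0,j-L)$, it follows that $\rho_y\le d+1-12j'$ at level $j$. At that level, therefore,

$$\sum\alpha^{\rho_y(R)}\le\alpha^{d+1}\,4^j\,(\beta/\alpha)^{12j'}.$$

As $(\beta/\alpha)^{12}<1/5$, the sum over all levels is $O(4^L\alpha^d)=O(d(\deg y+1)\alpha^d)$. Summing over $y$ proves the theorem. ∎

For a work bound linear in $n$, we use an approximate degeneracy ordering at the root, as in [7], [8].

**Corollary 2.** *Given constant-time adjacency tests, as assumed in [1], the maximal cliques of a $d$-degenerate graph can be listed with work $O(d^5n3^{d/3})$ and depth $O(\log^2n+M\log n)$.*

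*Proof.* Repeatedly remove all vertices whose degree is at most twice the current average, and rank the vertices by time of removal. Each round removes at least half of the vertices, so this takes work $O(dn)$ and depth $O(\log^2n)$. Every per-vertex subproblem has at most $4d$ candidates. On the subproblem of $v$, `ParRerank` makes $O(d^33^{d/3})$ calls, each with work $O(d(\deg v+1))$. Now sum over $v$. ∎

## VII. Conclusion

With branches listed by identifier, none of the rankings of `ParMCE` preserves the $3^{d/3}$ guarantee of a degeneracy ordering, and neither does a random order. Their worst cases all have base 2, although degree and triangle count save a quasi-polynomial factor that core number does not. Repeating the degree ranking inside the recursion restores the optimal base.

We leave three questions. (1) Can some adaptive order of $\mathsf{ext}$ give `ParTTT` a bound of $3^{d/3}n^{O(1)}$ calls? Our lower bounds do not cover such orders. (2) Can the polynomial factor in Corollary 2 be reduced to the sequential factor $d$ of [4] at the same depth? (3) Does repeated ranking help on real networks?

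## References

[1] A. Das, S.-V. Sanei-Mehri, and S. Tirthapura, "Shared-memory parallel maximal clique enumeration," arXiv:1807.09417, 2018.

[2] C. Bron and J. Kerbosch, "Algorithm 457: Finding all cliques of an undirected graph," *Commun. ACM*, vol. 16, no. 9, pp. 575–577, 1973.

[3] E. Tomita, A. Tanaka, and H. Takahashi, "The worst-case time complexity for generating all maximal cliques and computational experiments," *Theor. Comput. Sci.*, vol. 363, pp. 28–42, 2006.

[4] D. Eppstein, M. Löffler, and D. Strash, "Listing all maximal cliques in sparse graphs in near-optimal time," in *Proc. ISAAC*, 2010, pp. 403–414. arXiv:1006.5440.

[5] Y. Kobayashi and K. Kurita, "On the output-sensitive complexity of Bron–Kerbosch algorithms," arXiv:2612.18083, 2026.

[6] A. Conte and E. Tomita, "On the overall and delay complexity of the CLIQUES and Bron-Kerbosch algorithms," *Theor. Comput. Sci.*, vol. 899, pp. 1–24, 2022.

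[7] M. Besta et al., "GraphMineSuite: Enabling high-performance and programmable graph mining algorithms with set algebra," arXiv:2103.03653, 2021.

[8] M. T. Goodrich and P. Pszona, "External-memory network analysis algorithms for naturally sparse graphs," arXiv:1106.6336, 2011.

[9] M. Svendsen, A. P. Mukherjee, and S. Tirthapura, "Mining maximal cliques from a large graph using MapReduce: Tackling highly uneven subproblem sizes," *J. Parallel Distrib. Comput.*, vol. 79–80, 2015.

[10] D. R. Wood, "On the maximum number of cliques in a graph," *Graphs Combin.*, vol. 23, no. 3, pp. 337–352, 2007.
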